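# A Short Proof That Equilibrium States of Witten's Controller Are Optimal

Claude

*Autonomous unpublished manuscript*

This paper concerns the adaptive controller of Witten (1977), which assigns one learning automaton to each state of a finite, discounted Markov environment. Witten's main theorem states that, when the controller's estimates are at their mean values, a policy which no automaton can immediately improve is optimal. We prove it at full strength by one chain of inequalities at a single state, without a matrix inverse, a series, an induction, or a limit. The same chain gives his theorem on policy improvement. The method is the classical discrete maximum principle. The proof is simpler than the original, but we do not claim that it is simpler than the known argument for that principle, which we show to be contained in the theorem.

## INTRODUCTION

A controller built from local optimizers can be judged in two ways: by whether each part is doing as well as it can, or by whether the whole is. Theorem 1 of Witten (1977) says that, for his controller in its mean states, the first implies the second. His Theorem 2 adds that local improvements never harm overall performance. Both are forms of basic results of dynamic programming (Howard, 1960; Blackwell, 1962).

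The usual proofs follow a local inequality through the whole future of the process. Witten solves a linear system for the difference between two policies, and determines its sign from an eigenvalue bound and a matrix series. Others iterate a monotone operator and pass to the limit (Blackwell, 1962, 1967; for a recent instance, Russo, 2026, Appendix B.6), sum the local gains along a trajectory (Kakade and Langford, 2002; Montúfar and Rauh, 2017, Lemma 3), or use the contraction mapping theorem (Blackwell, 1965; Denardo, 1967; Light, 2023).

The proof given here looks only one transition ahead, from the state where a rival policy has its greatest advantage. If the automaton at that state is in equilibrium, the advantage must be inherited from the next state. But it is discounted on the way, and no next state has a greater advantage to pass on. So it cannot be positive.

The device of examining an extreme coordinate is old. It is the standard argument for diagonally dominant matrices (Taussky, 1949) and for comparison principles in monotone difference schemes (Oberman, 2006). Cho and Kim (2026) use a comparison argument of this kind in studying policy iteration. These are the closest precedents, and the application to finite decision processes should be regarded as folklore. Our proof dispenses with the machinery of those in the preceding paragraph, but it falls short of improving on every known argument: we have found nothing simpler than the maximum principle itself.

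Sections 1 and 2 set up the model. Section 3 proves the main theorem, and Section 4 the improvement theorem. Section 5 shows that any proof of the main theorem also establishes the maximum principle. No outside result is used.

## 1. THE ENVIRONMENT

There are $n$ states and $m$ actions. Action $k$ moves the environment from state $i$ to state $j$ with probability $p_{ijk}$. Arrival at $j$ yields a reward in $[0,1]$ with mean $g_j$.

A *policy* is an $n\times m$ stochastic matrix $\pi$, whose entry $\pi_{ik}$ is the probability of choosing action $k$ in state $i$. Under $\pi$ the states form a Markov chain with transition probabilities

$$\tau_{ij}=\sum_k p_{ijk}\pi_{ik},\qquad \tau_{ij}\geqslant 0,\qquad \sum_j\tau_{ij}=1.$$

We write $\tau'$ for the corresponding matrix of a policy $\pi'$.

Fix a discount factor $\gamma\in(0,1)$. Let $h_0,h_1,\ldots$ be the rewards from successive transitions, starting at $i$ and following $\pi$, and put

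$$d_i(\pi,r)=\mathrm E\Big[(1-\gamma)\sum_{s=0}^{r-1}\gamma^s h_s\Big].$$

This is nondecreasing in $r$ and at most 1, so it has a limit $d_i(\pi)$. The policy $\pi$ is *optimal* if $d_i(\pi')\leqslant d_i(\pi)$ for every policy $\pi'$ and every $i$.

## 2. THE CONTROLLER

For each state $i$ the controller keeps a learning automaton $\mathrm{LA}_i$, which holds row $i$ of the policy, and an estimate $e_i$ of future reward. The pair $\langle\pi,e\rangle$ is the controller's state.

When an action of $\mathrm{LA}_i$ leads to state $j$ and reward $h$, the automaton is paid the *computed reward* $(1-\gamma)h+\gamma e_j$, and $e_i$ is moved a fixed fraction of the way toward this number. The expected payment is

$$R_i(\pi,e)=\sum_j\tau_{ij}\,[(1-\gamma)g_j+\gamma e_j].\tag{1}$$

It depends on $\pi$ only through row $i$.

## 3. EQUILIBRIUM STATES

The pair $\langle\pi,e\rangle$ is a *mean state* if the estimates have no drift:

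$$e_i=R_i(\pi,e)\qquad\text{for all } i.\tag{2}$$

This is Witten's Eq. (6), whose solution he calls $\hat e(\pi)$. We do not need to solve it.

The automaton $\mathrm{LA}_i$ is in *equilibrium* if, with the estimates held fixed, no other choice of its row would raise its expected payment:

$$R_i(\pi',e)\leqslant R_i(\pi,e)\qquad\text{for every policy }\pi'.\tag{3}$$

This is Witten's condition $\Gamma_i(\pi',\pi)\leqslant0$.

**THEOREM 1.** *Let $\langle\pi,e\rangle$ and $\langle\pi',e'\rangle$ be mean states, with every automaton in equilibrium in the first. Then $e'_j\leqslant e_j$ for all $j$.*

*Proof.* Choose $i$ to maximize $e'_i-e_i$. By (2), (3), and (1) in turn, and then by the choice of $i$,

$$
\begin{aligned}
e'_i-e_i&=R_i(\pi',e')-R_i(\pi,e)\\
&\leqslant R_i(\pi',e')-R_i(\pi',e)\\
&=\gamma\sum_j\tau'_{ij}\,(e'_j-e_j)\\
&\leqslant\gamma\,(e'_i-e_i).
\end{aligned}\tag{4}
$$

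Since $\gamma<1$, the largest difference $e'_i-e_i$ is at most 0. ∎

That is the whole proof of the main theorem. We also recover Witten's identification of the mean values with the discounted rewards, which he makes before stating it.

**COROLLARY.** *Each policy $\pi$ has exactly one mean state, namely $\langle\pi,d(\pi)\rangle$. If every automaton is in equilibrium there, then $\pi$ is optimal.*

*Proof.* Conditioning on the first transition gives $d_i(\pi,r+1)=R_i(\pi,d(\pi,r))$. Letting $r\to\infty$ shows that $d(\pi)$ satisfies (2).

When $\pi'=\pi$, the first inequality in (4) is an equality and needs no equilibrium assumption. Hence any two solutions of (2) for the same policy are each at most the other, and so coincide.

Optimality now follows from Theorem 1 with $e=d(\pi)$ and $e'=d(\pi')$. ∎

## 4. GOAL-DIRECTEDNESS

Witten's second theorem comes from examining the smallest difference in place of the largest.

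**THEOREM 2.** *Let $\langle\pi,e\rangle$ and $\langle\pi',e'\rangle$ be mean states. Suppose that the change from $\pi$ to $\pi'$ lowers no automaton's immediate expected payment, that is, $R_i(\pi',e)\geqslant R_i(\pi,e)$ for all $i$. Then $e'_j\geqslant e_j$ for all $j$.*

*Proof.* Choose $i$ to minimize $e'_i-e_i$. Both inequalities in (4) are reversed, the first by hypothesis and the second by the choice of $i$. Thus $e'_i-e_i\geqslant\gamma(e'_i-e_i)$, and the smallest difference is at least 0. ∎

One might instead define equilibrium as in a game, allowing the estimates to settle after an automaton changes its row. Theorem 1 covers that reading too. Suppose that (3) fails at $i$ in the mean state $\langle\pi,e\rangle$. Let $\pi'$ differ from $\pi$ only in row $i$, with $R_i(\pi',e)>R_i(\pi,e)$, and let $e'=d(\pi')$. Theorem 2 gives $e'_j\geqslant e_j$ for all $j$, so

$$e'_i=R_i(\pi',e')\geqslant R_i(\pi',e)>R_i(\pi,e)=e_i .$$

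Thus if no automaton can raise its own settled value by acting alone, (3) holds for every $i$.

## 5. LIMITS TO SIMPLIFICATION

Apart from substituting the definitions, the proof of Theorem 1 consists of the following *maximum principle*: if $P$ is an $n\times n$ stochastic matrix and $u\leqslant\gamma Pu$ in every coordinate, then $u\leqslant0$. It is natural to ask whether the special form of the controller makes Theorem 1 a weaker statement. It does not.

**PROPOSITION.** *The maximum principle for $n\times n$ matrices follows from Theorem 1 for environments with $n+1$ states and two actions.*

*Proof.* Given $P$ and $u$ with $u\leqslant\gamma Pu$, take states $0,1,\ldots,n$. Action 1 always leads to state 0. Action 2 leaves state 0 fixed and moves the other states according to $P$. Put

$$g_0=1,\qquad g_j=1+\frac{\varepsilon}{1-\gamma}\,[u_j-\gamma(Pu)_j]\quad(j\geqslant1).$$

For small $\varepsilon>0$ these numbers lie in $[0,1]$.

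Let $\pi$ always choose action 1, and let every $e_j$ equal 1. This is a mean state. Every automaton is in equilibrium, since its expected payment is 1 and no expected payment can exceed 1.

Let $\pi'$ always choose action 2, and put $e'_0=1$ and $e'_j=1+\varepsilon(Pu)_j$ for $j\geqslant1$. Then

$$(1-\gamma)g_j+\gamma e'_j=1+\varepsilon u_j\qquad(j\geqslant1).$$

Averaging over row $i$ of $P$ gives (2) for $\langle\pi',e'\rangle$ at each $i\geqslant1$, and (2) is immediate at $i=0$. Theorem 1 now gives $Pu\leqslant0$, whence $u\leqslant\gamma Pu\leqslant0$. ∎

This is not a lower bound on the length of proofs. It shows only that every proof of Theorem 1 must be strong enough to yield the maximum principle, and (4) does no more than prove that principle directly.

## 6. CONCLUSIONS

For a finite environment with discount factor below 1, both of Witten's theorems follow by inspecting one state. The argument uses only that a finite set of numbers has a largest and a smallest member, and that an average lies between them. A limit enters only in the Corollary, where optimality is itself defined by one.

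Like the original theorems, these results concern mean states. They make no assertion about convergence of the controller when its estimates fluctuate, a question which Witten treats qualitatively and which depends on the design of the automata.
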